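# The Price of Uniform Individual Selection in Q-Learning

Claude

*Autonomous unpublished manuscript*

**Summary**

Penalized Q-learning (Song, Wang, Zeng and Kosorok, 2011) fits a linear treatment effect that is exactly zero for the patients whom treatment does not affect. This guarantee is a limit at a fixed parameter value. We study the cost of demanding it with probability $1-\alpha$ at every parameter value, in a Gaussian linear model with known variance $\sigma^2$. Consider a fixed trial with $n$ patients, $d$ effect coefficients and $K$ non-proportional patient types. When $\log(1/\alpha)/\log(2K)\to\infty$, the minimax mean squared error under this demand is asymptotic to $2\sigma^2H^2\log(1/\alpha)/n$, where $H$ is a Hoffman constant of the design. Every design has $H^2\ge 2K^2/(\pi d)$, and the constant is optimal within a factor $\pi/3$. For a balanced complete factorial in binary covariates and fixed $\alpha<1/2$, the minimax error is $\sigma^2d^{(1+o(1))d}/n$. If the covariates are independent fair coins and $d^4\le n\le 4^d/d^6$, then for most Gaussian-drawn effects of the size of the noise, every such estimator is the zero vector with probability at least $1-\alpha-o(1)$. The base 4 is sharp.

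## 1. Introduction

A dynamic treatment regime chooses each treatment from a patient's history so far. Q-learning estimates the best regime by a backward sequence of regressions. Inference for the early stages is difficult when some patients are unaffected by the last treatment, because the maximum over treatments is then not differentiable in the parameters (Robins, 2004). Moodie and Richardson (2010) and Chakraborty, Murphy and Strecher (2010) responded by thresholding each patient's estimated effect.

Song et al. (2011) proposed *individual selection* instead. They penalize every patient's effect inside the regression, so that a single fitted coefficient vector gives all unaffected patients an effect of zero. For tailoring variables with finite support, their Theorem 1 gives root-$n$ consistency. Their Theorem 2 gives the exact zeros with probability tending to one. Both are pointwise limits, and neither says how large a trial must be before the two conclusions can be relied on together.

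In this paper we ask for the exact zeros with probability $1-\alpha$ whatever the true parameter is, and we bound the accuracy of all estimators that meet this requirement. The requirement is stronger than the claim of Song et al., but it is attainable, since it does not forbid setting small effects to zero. We work with Gaussian errors and obtain three main results.

First, we find the minimax risk of every fixed design, with its exact constant when $\log(1/\alpha)$ is large compared with $\log(2K)$. It is governed by one geometric quantity $H$, and it is attained by an adaptively weighted form of penalized Q-learning.

Second, no design with many patient types has a small $H$. Variable selection in an orthogonal design has $H^2=d$. We prove that individual selection among $K$ types always has $H^2/d\ge(2/\pi)(K/d)^2$. Examples show that $2/\pi$ cannot be replaced by anything above $2/3$.

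Third, binary covariates make the cost exponential or worse. In a balanced complete factorial, a small worst-case error requires $d^{(1+o(1))d}$ patients. With independently sampled fair binary covariates, the failure occurs at typical parameter values for all $n$ from $d^4$ to nearly $4^d$.

Section 2 sets up the problem and reviews earlier work. Section 3 gives the estimator and the results for general designs. Section 4 treats binary covariates, and Section 5 gives a numerical illustration. Section 6 is a discussion, and the proofs are in the Appendix.

## 2. The Statistical Problem

### 2.1 The Second-Stage Model

Patient $i$ has main-effect regressors $U_i$, tailoring vector $S_i\in\mathbb R^d$ and second-stage treatment $A_i\in\{-1,1\}$. In the notation of Song et al., $U_i=S_{21i}$ and $S_i=S_{22i}$. We use two conditions.

**C1.** The outcomes are $Y_i=\beta^TU_i+A_i\psi^TS_i+\sigma\varepsilon_i$, $i=1,\dots,n$. The $\varepsilon_i$ are independent $N(0,1)$ variables, independent of the regressors. The value $\sigma>0$ is known, and $(\beta,\psi)$ is unrestricted.

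**C2.** The regressors are fixed. The matrix $[X_1,X_2]$ has full column rank, where $X_1$ has rows $U_i^T$ and $X_2$ has rows $A_iS_i^T$.

Corollary 1 and Theorem 4 replace C2 by random sampling.

Let $P_1$ be the projection onto the columns of $X_1$, and put $G=X_2^T(I-P_1)X_2/n$. The least squares estimator is $\tilde\psi\sim N(\psi,\sigma^2G^{-1}/n)$. We measure error by $\|v\|_G^2=v^TGv$. The trial is *balanced* if $X_1^TX_2=0$. In that case $\|\hat\psi-\psi\|_G^2$ is the average squared error of the $n$ fitted effects.

We write $|\cdot|$ for the Euclidean norm, $\Phi$ for the standard normal distribution function, and $z_p=\Phi^{-1}(1-p)$.

### 2.2 Uniform Individual Selection

Call a possibly randomized estimator $\hat\psi$ a *level-$\alpha$ selector* if

$$
P_{\beta,\psi}\left(\hat\psi^TS_i=0\text{ for every }i\text{ with }\psi^TS_i=0\right)\ge1-\alpha\quad\text{for all }(\beta,\psi).\tag{1}
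$$

The event in (1) is the one in Theorem 2 of Song et al. Our object is the normalized minimax risk

$$
R(\alpha)=\inf_{\hat\psi\text{ satisfying (1)}}\ \sup_{\beta,\psi}\ \frac n{\sigma^2}E\|\hat\psi-\psi\|_G^2 .
$$

On this scale least squares has risk $d$.

Let $T_1,\dots,T_K$ be the nonzero tailoring vectors in the trial, with proportional vectors counted once. We call them *types*. Put

$$
t_k=\frac{G^{-1/2}T_k}{|G^{-1/2}T_k|},\qquad x=\frac{\sqrt n}{\sigma}G^{1/2}\psi ,
$$

and define $\tilde x$ and $\hat x$ from $\tilde\psi$ and $\hat\psi$ in the same way. Then $\tilde x\sim N(x,I)$ and the normalized loss is $|\hat x-x|^2$. The number $t_k^Tx$ is the effect for type $k$, measured in standard errors. Define

$$
H=\max\left\{|x|:\ \text{the vectors }t_k\text{ with }|t_k^Tx|\le1\text{ span }\mathbb R^d\right\}
=\max_B\max_{e\in[-1,1]^d}|B^{-1}e| .\tag{2}
$$

Here $B$ ranges over the invertible matrices whose rows are among the $t_k$. Thus $H$ measures how large the overall effect can be while a spanning set of types all have effects within one standard error of zero. It is an error-bound constant in the sense of Hoffman (1952).

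### 2.3 Review of Existing Results

The closest statistical result is that of Leeb and Pötscher (2008). They showed that any estimator which finds zero *coefficients* with probability tending to one has a diverging normalized maximal risk. Their proof exhibits parameter values at which the estimator must vanish, and our lower bounds use the same device. They compare each parameter with the origin and obtain no rate or dependence on the design. We compare it with a nearby parameter on each of several hyperplanes, which lets us move much farther from the origin.

Pötscher and Schneider (2009) found the uniform rate of the adaptive lasso. In Q-learning, Laber et al. (2014) showed that aggressive soft-thresholding can have arbitrarily large local bias. Hirano and Porter (2012) ruled out regular estimation of non-differentiable functionals. Individual selection was extended to continuous covariates by Goldberg, Song and Kosorok (2013), and to high dimensions by Zhu, Zeng and Song (2019). That separate tests can give mutually incompatible decisions is an old observation (Lehmann, 1957). We know of no earlier evaluation of $R(\alpha)$.

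On the geometric side, Dadush et al. (2025) proved $K\le\pi d^4\kappa$ for $d\ge4$, where $\kappa$ is the circuit imbalance measure. Kroeker and Lund (2026) give further bounds of this kind. For unit vectors $\kappa\le H$, so the first result gives $H\ge K/(\pi d^4)$. The pairwise differences of coordinate vectors have $\kappa=1$ and $K=d(d+1)/2$. Hence combining $\kappa\le H$ with any bound $K\le f(d)\kappa$ gives at best the order $K/d^2$. Theorem 2 below gives the optimal order $K/\sqrt d$.

## 3. Minimax Individual Selection

### 3.1 Estimation Procedure

The following estimator gives our upper bounds.

**Step 1.** Fit least squares and form $J=\{k:|t_k^T\tilde x|\le z_{\alpha/(2K)}\}$.

**Step 2.** Refit least squares subject to $\psi^TT_k=0$ for all $k\in J$. Call the result $\hat\psi^P$.

This is penalized Q-learning with penalty $\sum_iw_i|\psi^TS_i|$, where $w_i$ is infinite for patients whose type lies in $J$ and zero otherwise.

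### 3.2 Risk Bounds

Our first theorem shows that $H$ determines the cost of (1).

**Theorem 1.** *Assume C1–C2 and let $0<\alpha<1$.*

*(a) The estimator $\hat\psi^P$ is a level-$\alpha$ selector, and its normalized risk is at most $(z_{\alpha/(2K)}+1)^2H^2$.*

*(b) Let $0<\eta<1$, $\alpha<\eta/d$ and $\mu=z_\alpha-z_{\eta/d}$. For each $0\le r\le\mu H$, there is a parameter with $|x|=r$ at which every level-$\alpha$ selector is zero with probability at least $1-\eta$. Hence $R(\alpha)\ge(1-\eta)\mu^2H^2$.*

*(c) Let $\alpha<1/2$ and $\tau=1-2\alpha$. For each $0\le r\le\tau H/(2\sqrt d)$, there is a parameter with $|x|=r$ at which every level-$\alpha$ selector is zero with probability at least $\tau/2$. Hence $R(\alpha)\ge\tau^3H^2/(8d)$.*

*(d) Along any sequence of designs and levels with $\log(1/\alpha)/\log(2K)\to\infty$,*
$$
R(\alpha)=(2+o(1))\,H^2\log(1/\alpha).
$$

Part (d) covers fixed $K$ with $\alpha\to0$, which is the setting of Song et al. Part (c) shows that the dependence on $H$ persists at conventional levels.

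One might hope to keep $H$ small by spreading the types evenly. The next theorem shows how little this can achieve.

**Theorem 2.** *Every design satisfying C2 has*
$$
H^2\ \ge\ \max\left\{d,\ \frac2\pi\,\frac{K^2}{d}\right\}.\tag{3}
$$
*For all integers $h\ge2$ and $b\ge1$, there is a balanced design with $d=b(h-1)$, $K=dh/2$ and*
$$
H^2=\frac23\,\frac{K^2}d+\frac K3 .\tag{4}
$$

As $h\to\infty$, the ratio of (4) to (3) tends to $\pi/3<1.05$.

By Theorems 1(c) and 2, at any fixed level below $1/2$ a small worst-case error requires $n\gg\sigma^2(K/d)^2$. It also follows that, among discrete distributions, finitely many types are necessary for a uniform root-$n$ theory.

**Corollary 1.** *Assume C1, with the $(U_i,S_i,A_i)$ independent and identically distributed. Suppose $\Sigma=ES_iS_i^T$ is finite and nonsingular, and that the law of $S_i$ has infinitely many pairwise non-proportional atoms. Let $\hat\psi_n$ satisfy (1) at a fixed level $\alpha<1/2$, with the probability taken over the regressors too. Then for every $r>0$,*
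$$
\liminf_{n\to\infty}\ \sup_{\beta,\psi}P_{\beta,\psi}\left(\sqrt n\,\|\hat\psi_n-\psi\|_\Sigma\ge r\sigma\right)\ge\tfrac12-\alpha .
$$

### 3.3 Comparison with Separate Thresholding

Consider a balanced trial. The hard-threshold method reports effect zero for the types in $J$ and $\tilde\psi^TS_i$ for the others. It too gives all unaffected patients a zero with probability at least $1-\alpha$.

Its error for patient $i$ is at most $z_{\alpha/(2K)}+|\zeta_i|$ standard errors, where $\zeta_i\sim N(0,1)$. The squared standard errors average to $\sigma^2d/n$. Its normalized average squared error is therefore at most
$$
(z_{\alpha/(2K)}+1)^2\,d .\tag{5}
$$

So in the regime of Theorem 1(d), every level-$\alpha$ selector has a maximal risk larger by a factor of at least $(2/\pi-o(1))(K/d)^2$. This factor is the cost of making the fitted effects come from one coefficient vector.

### 3.4 Consequences for the First Stage

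The first-stage pseudo-outcome contains the term $|\hat\psi^TS_i|$. When $\hat\psi=0$, the gain from optimizing the second treatment is omitted for every patient.

In a balanced trial, put $\ell=\max_iS_i^TG^{-1}S_i$. Since $|\psi^TS_i|\le\sqrt\ell\,\|\psi\|_G$, the average omitted gain is at least $\|\psi\|_G/\sqrt\ell$. At the parameter of Theorem 1(b) with $r=\mu H$, it is thus at least
$$
\sqrt{2/\pi}\;\sigma\mu K/\sqrt{nd\ell}
$$
with probability at least $1-\eta$. If the first-stage regression has an intercept, this omission passes unchanged into the mean of its fitted values.

## 4. Binary Tailoring Variables

We now take $U_i=S_i\in\{1\}\times\{-1,1\}^{d-1}$, an intercept and $d-1$ binary covariates. In the *balanced complete factorial*, each of the $2^{d-1}$ types receives each treatment equally often. Then $G=I$, so the regression is perfectly conditioned.

**Theorem 3.** *Under C1, for the balanced complete factorial and fixed $0<\alpha<1/2$,*
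$$
R(\alpha)=d^{(1+o(1))d}\qquad(d\to\infty).
$$

In the same trial, the bound (5) is $O(d^2)$.

The parameters behind Theorem 3 are special. Our last theorem concerns typical parameters, and it includes trials far too small to contain every type. Let $\gamma=N(0,I/d)$, so that $|\psi|\to1$ in probability under $\gamma$.

**Theorem 4.** *Assume C1 with $\sigma=1$. Let the $U_i=S_i$ be uniform on $\{1\}\times\{-1,1\}^{d-1}$ and the $A_i$ uniform on $\{-1,1\}$, all independent. Take the probability in (1) over the regressors too. Fix $0<\alpha<1$ and let $d\to\infty$ with $n=n_d$.*

*(a) If $d^4\le n\le4^d/d^6$, there are sets $\Psi_d$ with $\gamma(\Psi_d)\to1$ such that*
$$
P_{\beta,\psi}(\hat\psi\ne0)\le\alpha+o(1),
$$
*uniformly over $\psi\in\Psi_d$, all $\beta$ and all level-$\alpha$ selectors.*

*(b) If $n\ge4^dd^3$, there are sets $\Psi_d$ with $\gamma(\Psi_d)\to1$ on which $P_{\beta,\psi}(\hat\psi^P=\tilde\psi)\to1$ uniformly. Here $\hat\psi^P$ is set to zero if the design is rank deficient, and it is a level-$\alpha$ selector.*

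The bound in (a) cannot be lowered. The estimator that reports least squares with probability $\alpha$, and zero otherwise, satisfies (1). So over this range of $n$, no selector reports an effect appreciably more often than one which ignores the data when deciding whether to do so. Meanwhile least squares has squared error $O_P(d^{-3})$.

The reason is arithmetic. A typical $\psi$ cannot be distinguished from several nearby vectors with rational directions. For each of these, the unaffected patients in the sample span a hyperplane, which confines $\hat\psi$ to a line. The lines meet only at zero.

## 5. Numerical Illustration

The STAR*D analysis of Song et al. tailors on an intercept and three binary variables, so $d=4$ and $K=8$. Consider a balanced complete factorial with these variables.

The vector $x=2(-2,1,1,1)^T$ has $|t_k^Tx|=1$ for the type $(1,1,1,1)$ and for the three types with exactly one negative entry. These four types are linearly independent, so $H^2\ge28=7d$. As $\alpha\to0$, every selector therefore has at least $7-o(1)$ times the maximal risk of separate thresholding.

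With ten binary variables, $d=11$ and $K=1024$. By (3), the limiting ratio exceeds $5500$ in any balanced trial containing all types, whatever their frequencies.

## 6. Discussion

The two second-stage guarantees of penalized Q-learning can be made uniform without any lower bound on the nonzero effects. The price is a factor that grows at least quadratically in the number of types. This does not contradict pointwise oracle theorems. It does suggest selecting patients separately from fitting the coefficients when there are more than a few discrete tailoring variables.

Three gaps remain in our bounds. At fixed $\alpha$, parts (a) and (c) of Theorem 1 differ by a factor of order $d\log(2K)$. Theorem 4 locates its transition only within a power of $d$, and it does not cover $n<d^4$. The best constant in (3) lies between $2/\pi$ and $2/3$. We conjecture that the right side of (4) is a lower bound for every design.

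Requirement (1) also protects every unaffected patient, and the unaffected groups used to prove Theorem 4(a) are rare. A requirement that protects only large groups may cost much less.

## Appendix: Proofs

### A.1 Proof of Theorem 1

*Part (a).* Write $z=z_{\alpha/(2K)}$. A type with $t_k^Tx=0$ falls outside $J$ with probability $\alpha/K$. A union bound gives (1).

After minimizing over $\beta$, the residual sum of squares is $\sigma^2|\tilde x-x|^2$ plus a constant. Hence $\hat x=\tilde x-P_V\tilde x$, where $P_V$ projects onto $V=\operatorname{span}\{t_k:k\in J\}$.

Choose a basis of $V$ from these vectors, and extend it to a basis of $\mathbb R^d$ using other $t_k$. Let $y$ solve $t_k^Ty=t_k^T\tilde x$ for the first group and $t_k^Ty=0$ for the second. Then $P_Vy=P_V\tilde x$, and $|y|\le zH$ by (2). Therefore $|\hat x-x|\le|\tilde x-x|+zH$, and
$$
(E|\hat x-x|^2)^{1/2}\le\sqrt d+zH .
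$$

It remains to check that $H^2\ge d$. Each column of $B^{-1}$ has inner product one with a unit row of $B$, so it has length at least one. Averaging over sign vectors $e$ gives $H^2\ge E|B^{-1}e|^2=\|B^{-1}\|_F^2\ge d$.

*A submodel.* For the lower bounds, set $\beta=-(X_1^TX_1)^{-1}X_1^TX_2\psi$. The mean of $Y$ is then $(I-P_1)X_2\psi$, and the means at $x$ and $x'$ are at distance $\sigma|x-x'|$. By the Neyman–Pearson lemma, every event $\mathcal E$ satisfies
$$
P_x(\mathcal E)\le\Phi\left(\Phi^{-1}(P_{x'}(\mathcal E))+|x-x'|\right)\le P_{x'}(\mathcal E)+\tfrac12|x-x'| .\tag{6}
$$
Fix $B$ and $e$ attaining (2). Number the rows of $B$ as $t_1,\dots,t_d$, and let $w=B^{-1}e/H$, a unit vector.

*Part (b).* Take $x=rw$, so that $|t_k^Tx|\le r/H\le\mu$ for $k\le d$. The point $x'=x-(t_k^Tx)t_k$ is within $\mu$ of $x$, and type $k$ is unaffected at $x'$. By (1) and (6),
$$
P_x(t_k^T\hat x\ne0)\le\Phi(-z_\alpha+\mu)=\eta/d .
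$$
Thus $B\hat x=0$, and so $\hat x=0$, with probability at least $1-\eta$.

*Part (c).* Let $c=B^{-T}w$. Since $c^Te=H$, we have $|c|\ge H/\sqrt d$. For a diagonal matrix $D$ of independent random signs,
$$
E|B^TDc|^2=\sum_kc_k^2|t_k|^2=|c|^2 .
$$
Hence for some $D$ the matrix $B^TDB^{-T}$, and therefore its transpose, has operator norm at least $H/\sqrt d$. Choose a unit vector $u$ with $|B^{-1}DBu|\ge H/\sqrt d$, and put
$$
x_\pm=\frac\tau2\,B^{-1}(D\pm I)Bu .
$$

Then $|x_+-x_-|=\tau$ and $\max|x_\pm|\ge\tau H/(2\sqrt d)$. Each of the types $1,\dots,d$ is unaffected at $x_+$ or at $x_-$. Shrink both points by a common factor so that the longer has length $r$.

By (1) and (6), at either point $B\hat x=0$ with probability at least $1-2\alpha-\tau/2=\tau/2$.

*Part (d).* The assumption forces $\alpha\to0$. Take $\eta=1/\log(1/\alpha)$ in (b). Both $z_\alpha$ and $z_{\alpha/(2K)}$ are asymptotic to $\sqrt{2\log(1/\alpha)}$. Since $d\le K$, we have $z_{\eta/d}=o(z_\alpha)$. The bounds in (a) and (b) are therefore asymptotically equal. ∎

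### A.2 Proof of Theorem 2

The bound $H^2\ge d$ was proved above. For the other bound, we translate each cell cut out by the hyperplanes $t_k^\perp$ into itself. A related use of translations to count crossings of wide cones appears in Dadush and Hähnle (2016).

Let $C$ be a connected component of the complement of these hyperplanes, and let $e_k$ be the sign of $t_k^Tx$ on $C$. The polyhedron $\{v:e_kt_k^Tv\ge1\text{ for all }k\}$ is nonempty. It contains no line, because the $t_k$ span $\mathbb R^d$, so it has a vertex $v_C$. At a vertex, $d$ linearly independent constraints are tight. Hence $|v_C|\le H$.

For $r>0$, the set $C+rv_C$ lies in $C$, and its points satisfy $\min_k|t_k^Tx|>r$. With $\xi\sim N(0,I)$, it follows that
$$
\begin{aligned}
P\left(\min_k|t_k^T\xi|>r\right)&\ge\sum_CP(\xi\in C+rv_C)\\
&=\sum_CE\left[1_C(\xi)\exp\left(-rv_C^T\xi-r^2|v_C|^2/2\right)\right]\\
&\ge1-rH\,E|\xi|-r^2H^2/2 .
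\end{aligned}
$$

As $r\to0$, each event $\{|t_k^T\xi|\le r\}$ has probability $r\sqrt{2/\pi}+O(r^3)$. Any two of them intersect with probability $O(r^2)$, since the $t_k$ are pairwise non-parallel. Bonferroni's inequality gives
$$
P\left(\min_k|t_k^T\xi|\le r\right)\ge Kr\sqrt{2/\pi}-O(r^2).
$$
Comparing the terms of order $r$ yields $K\sqrt{2/\pi}\le H\,E|\xi|\le H\sqrt d$. This proves (3).

For (4), first let $b=1$. Identify $\mathbb R^d$ with the vectors in $\mathbb R^h$ whose coordinates sum to zero. Take as types the $h(h-1)/2$ differences of two coordinate vectors. Let $U_i=S_i$, and assign one patient of each type to each treatment. The design is balanced and $G$ is a multiple of the identity. The standardized effects are therefore $(x_i-x_j)/\sqrt2$.

A set of these types spans exactly when the corresponding graph on $\{1,\dots,h\}$ is connected. So $x$ is feasible in (2) exactly when its consecutive ordered coordinates differ by at most $\sqrt2$. For such $x$,
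$$
|x|^2=\frac1h\sum_{i<j}(x_i-x_j)^2\le\frac2h\sum_{i<j}(i-j)^2=\frac{h(h^2-1)}6 ,
$$
with equality when all the spacings equal $\sqrt2$.

For general $b$, take $b$ orthogonal copies. A set of types spans exactly when it spans each block, so the values of $H^2$ add. This gives $H^2=dh(h+1)/6$, which is (4). ∎

### A.3 Proof of Corollary 1

Choose $K$ nonzero, pairwise non-proportional atoms, and standardize with $\Sigma$ in place of $G$. Let $V$ be the span of the resulting $t_k$, with dimension $d'\le d$. The proof of (3), applied within $V$, gives $H/\sqrt{d'}\ge\sqrt{2/\pi}\,K/d$. Fix $K$ so large that $\tau H/(2\sqrt{d'})\ge r$, where $\tau=1-2\alpha$.

Construct $x_\pm\in V$ as in Theorem 1(c), and take $\beta=0$. The Kullback–Leibler divergence between the two laws of the sample is $|x_+-x_-|^2/2$. By Pinsker's inequality, their total variation distance is at most $\tau/2$.

All $K$ atoms are sampled with probability tending to one. So at either point, $\hat x\perp V$ with probability at least $\tau/2-o(1)$. At the longer point this event implies $|\hat x-x|\ge r$. ∎

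### A.4 Proof of Theorem 3

Let $\chi_d$ be the largest absolute entry of $F^{-1}$, maximized over invertible $d\times d$ matrices $F$ with entries $\pm1$. We use the theorem of Alon and Vũ (1997) that $\chi_d=d^{(1/2+o(1))d}$.

Changing the signs of rows does not change the absolute entries of $F^{-1}$. We may therefore assume that the rows of $F$ are types. The matrices in (2) are then $B=F/\sqrt d$.

Taking $e$ to be a coordinate vector gives $H\ge\sqrt d\,\chi_d$. Bounding every entry of $F^{-1}$ by $\chi_d$ gives $H\le d^2\chi_d$. Hence $H^2=d^{(1+o(1))d}$. Since $z_{\alpha/(2K)}^2=O(d)$, parts (a) and (c) of Theorem 1 finish the proof. ∎

### A.5 Proof of Theorem 4(a)

Set
$$
M=d^{1/4}\sqrt n,\qquad m=\frac{2^d}{M\sqrt{2\pi d}} .
$$
The restrictions on $n$ give
$$
M\ge d^{9/4},\qquad m\ge d^{9/4}/\sqrt{2\pi},\qquad M/n\le d^{-7/4}.\tag{7}
$$

For $a\in\mathbb Z^d$, define
$$
Z(a)=\{s\in\{-1,1\}^d:a^Ts=0\},\qquad N=\#Z(a),\qquad\Lambda=\sum_{s\in Z(a)}ss^T .
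$$
Call $a$ *even* if its coordinate sum is even. If it is not, then $N=0$. Call $a$ *rich* if $a\ne0$ and $\Lambda\succeq(m/2)\Pi$, where $\Pi$ projects onto $a^\perp$.

**Lemma 1.** *Let $\psi\sim\gamma$, and let $a$ be $M\sqrt d\,\psi$ rounded coordinatewise to the nearest integers. Then $\delta_d=P(a\text{ is even and not rich})\to0$.*

The count of solutions below follows the second-moment method of Borgs, Chayes and Pittel (2001) for perfect partitions. To control their span, we add the trace identity behind the bound of Welch (1974).

*Proof.* The coordinates of $a$ are independent and symmetric. By Poisson summation, their characteristic function on $[-\pi,\pi]$ is
$$
\varphi(t)=e^{-M^2t^2/2}\,\frac{\sin(t/2)}{t/2}+O(e^{-M^2}).
$$
In particular, $P(a\text{ is even})=\{1+\varphi(\pi)^d\}/2\to1/2$. On this interval, the $k$th power of $\sin(t/2)/(t/2)$ lies between $1-kt^2/24$ and $1$. Fourier inversion therefore gives, uniformly for $1\le k\le d$,
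$$
q_k:=P(a_1+\dots+a_k=0)=(2\pi kM^2)^{-1/2}\{1+O(M^{-2})\}.
$$
Thus $EN=2^dq_d=m\{1+o(1)\}$.

Suppose $s$ and $s'$ differ in $k$ coordinates, where $0<k<d$, and put $\rho=s^Ts'/d$. Both lie in $Z(a)$ exactly when $\sum a_js_j$ vanishes both over the coordinates where they agree and over those where they differ. Since $k(d-k)=d^2(1-\rho^2)/4$,
$$
P\{s,s'\in Z(a)\}=q_kq_{d-k}=\frac{2m^2}{4^d}\,f(\rho)\{1+O(M^{-2})\},\qquad f(\rho)=(1-\rho^2)^{-1/2}.\tag{8}
$$

Put $f(\pm1)=0$. Then $f\le\sqrt d$ at all possible values of $\rho$, and $f(\rho)=1+\rho^2/2+O(\rho^4)$ for $|\rho|\le1/2$. For independent uniform $s$ and $s'$,
$$
E\rho^2=\frac1d,\qquad E\rho^4=\frac{3d-2}{d^3},\qquad E\rho^6=O(d^{-3}),\qquad P(|\rho|>\tfrac12)\le2e^{-d/8}.
$$

Sum (8) over pairs, and add $2EN$ for the pairs $s'=\pm s$. This gives $EN^2=2m^2\{1+o(1)\}$. Since $N$ vanishes unless $a$ is even,
$$
E\left(N-2m\,1\{a\text{ is even}\}\right)^2=o(m^2).\tag{9}
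$$

Next define
$$
W=\sum_{s,s'\in Z(a)}\left\{(s^Ts')^2-\frac{d^2}{d-1}\right\}=\operatorname{tr}\Lambda^2-\frac{d^2N^2}{d-1}.
$$
We have $\Lambda a=0$ and $\operatorname{tr}\Lambda=dN$. So for $a\ne0$,
$$
W=\left\|\Lambda-\frac{dN}{d-1}\Pi\right\|_F^2\ge0 .\tag{10}
$$

By (8),
$$
EW=2m^2E\left[\left(d^2\rho^2-\frac{d^2}{d-1}\right)f(\rho)\right]+O(m^2d^{5/2}M^{-2})+O(md^2).
$$
The moments of $\rho$ show that the expectation on the right equals
$$
d+\frac{3d-2}{2d}-\frac{d^2}{d-1}\left(1+\frac1{2d}\right)+O(1/d)=O(1/d).
$$
With (7), this gives $EW=o(m^2)$.

On $\{a=0\}$ we have $|W|\le2\cdot4^d$, and this event has probability at most $M^{-d}$. Its contribution to $EW$ is $o(m^2)$. Hence $E[W;\,a\ne0]=o(m^2)$.

Apply Markov's inequality to this bound and to (9). Outside an event of probability $o(1)$, an even $a$ satisfies $a\ne0$, $N\ge m$ and $W\le m^2/4$. Then (10) gives $\Lambda\succeq(N-m/2)\Pi\succeq(m/2)\Pi$. ∎

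**Lemma 2.** *Uniformly over rich $a$, the sampled vectors $S_i$ with $a^TS_i=0$ span $a^\perp$ with probability $1-O(d^{-1/4}\log d)$.*

*Proof.* Let $V$ have codimension $j\ge1$ in $a^\perp$, and let $P$ project onto its orthogonal complement within $a^\perp$. Then
$$
\sum_{s\in Z(a)}|Ps|^2=\operatorname{tr}(P\Lambda)\ge jm/2 .
$$
Each term is at most $d$, so $Z(a)\setminus V$ has at least $jm/(2d)$ elements. This set is symmetric under $s\mapsto-s$. A new patient therefore falls in it with probability at least $jm/(2d\,2^d)$.

Summing over $j$, the expected number of patients needed to span $a^\perp$ is at most
$$
\frac{2d\,2^d}m(1+\log d)=O(Md^{3/2}\log d).
$$
Markov's inequality and (7) give the claim. ∎

We can now prove part (a). Choose integers $L\to\infty$ with $L\le\sqrt d$ and $L\delta_d\to0$. For $0\le j<2L$, let $a^{(j)}$ be the vector $a$ of Lemma 1 with $j$ added to its first coordinate. Let $\Psi_d$ be the set of $\psi$ for which every even $a^{(j)}$ is rich.

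The vector $a^{(j)}$ arises by rounding a Gaussian vector shifted by $j/M$ standard deviations. Its law is thus within $j/M$ of the law of $a$ in total variation. Hence
$$
\gamma(\Psi_d^c)\le2L\delta_d+4L^2/M\to0 .
$$

Fix $\psi\in\Psi_d$. Exactly $L$ of the $a^{(j)}$ are even, and these are rich. A rich vector cannot be supported on its first coordinate alone. These $L$ vectors therefore share a nonzero block of last $d-1$ coordinates and differ in the first. So they span $L$ distinct lines.

For each of them, put $\psi_j=a^{(j)}/(M\sqrt d)$. By (1) and Lemma 2,
$$
P_{\beta,\psi_j}(\hat\psi\notin\mathbb R\psi_j)\le\alpha+o(1).
$$
Also $|\psi_j-\psi|\le(\sqrt d/2+2L)/(M\sqrt d)\le3/M$. The Kullback–Leibler divergence between $P_{\beta,\psi_j}$ and $P_{\beta,\psi}$ is thus $n|\psi_j-\psi|^2/2=O(d^{-1/2})$. By Pinsker's inequality, the last display also holds under $P_{\beta,\psi}$.

A nonzero vector lies on at most one of the $L$ lines. Summing over them gives
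$$
(L-1)\,P_{\beta,\psi}(\hat\psi\ne0)\le L\{\alpha+o(1)\}.
$$
None of the error terms depends on $\beta$, $\psi$ or the selector. ∎

### A.6 Proof of Theorem 4(b)

The estimator satisfies (1) conditionally on every design, and hence unconditionally.

The empirical second-moment matrix of $(S_i,A_iS_i)$ has mean $I_{2d}$. Its expected squared Frobenius distance from $I_{2d}$ is at most $4d^2/n\to0$. So with probability tending to one, C2 holds and $G^{-1}\preceq2I$. On this event, every type has standard error at most $\sqrt{2d/n}$.

Draw $\psi\sim\gamma$, and condition on the design and the errors. Then $\tilde\psi-\psi$ is fixed, while $\psi^TT_k\sim N(0,1)$. Type $k$ therefore lies in $J$ with probability at most $z_{\alpha/(2K)}\sqrt{2d/n}=O(d/\sqrt n)$.

A union bound shows that $J$ is nonempty with probability $O(2^dd/\sqrt n)=O(d^{-1/2})$. When $J$ is empty, $\hat\psi^P=\tilde\psi$. Thus the $\gamma$-average of $P_{\beta,\psi}(\hat\psi^P\ne\tilde\psi)$ tends to zero. This probability does not depend on $\beta$, and Markov's inequality supplies the sets $\Psi_d$. ∎

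## References

Alon, N. and Vũ, V. H. (1997). Anti-Hadamard matrices, coin weighing, threshold gates, and indecomposable hypergraphs. *J. Combin. Theory Ser. A* 79, 133–160.

Borgs, C., Chayes, J. and Pittel, B. (2001). Phase transition and finite-size scaling for the integer partitioning problem. *Random Structures Algorithms* 19, 247–288.

Chakraborty, B., Murphy, S. and Strecher, V. (2010). Inference for non-regular parameters in optimal dynamic treatment regimes. *Stat. Methods Med. Res.* 19, 317–343.

Dadush, D., Eisenbrand, F., Pinchasi, R., Rothvoss, T. and Singer, N. (2025). Excluding a line minor via design matrices and column number bounds for the circuit imbalance measure. arXiv:2510.20301.

Dadush, D. and Hähnle, N. (2016). On the shadow simplex method for curved polyhedra. *Discrete Comput. Geom.* 56, 882–909.

Goldberg, Y., Song, R. and Kosorok, M. R. (2013). Adaptive Q-learning. *IMS Collections* 9, 150–162.

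Hirano, K. and Porter, J. R. (2012). Impossibility results for nondifferentiable functionals. *Econometrica* 80, 1769–1790.

Hoffman, A. J. (1952). On approximate solutions of systems of linear inequalities. *J. Res. Nat. Bur. Standards* 49, 263–265.

Kroeker, M. E. and Lund, B. (2026). Ordinary lines, point degrees, and matroid density. arXiv:2610.21415.

Laber, E. B., Lizotte, D. J., Qian, M., Pelham, W. E. and Murphy, S. A. (2014). Dynamic treatment regimes: technical challenges and applications. *Electron. J. Stat.* 8, 1225–1272.

Leeb, H. and Pötscher, B. M. (2008). Sparse estimators and the oracle property, or the return of Hodges' estimator. *J. Econometrics* 142, 201–211.

Lehmann, E. L. (1957). A theory of some multiple decision problems, I. *Ann. Math. Statist.* 28, 1–25.

Moodie, E. E. M. and Richardson, T. S. (2010). Estimating optimal dynamic regimes: correcting bias under the null. *Scand. J. Stat.* 37, 126–146.

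Pötscher, B. M. and Schneider, U. (2009). On the distribution of the adaptive LASSO estimator. *J. Statist. Plann. Inference* 139, 2775–2790.

Robins, J. M. (2004). Optimal structural nested models for optimal sequential decisions. In *Proceedings of the Second Seattle Symposium in Biostatistics*, 189–326. Springer.

Song, R., Wang, W., Zeng, D. and Kosorok, M. R. (2011). Penalized Q-learning for dynamic treatment regimes. arXiv:1108.5338.

Welch, L. R. (1974). Lower bounds on the maximum cross correlation of signals. *IEEE Trans. Inform. Theory* 20, 397–399.

Zhu, W., Zeng, D. and Song, R. (2019). Proper inference for value function in high-dimensional Q-learning for dynamic treatment regimes. *J. Amer. Statist. Assoc.* 114, 1404–1417.
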